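# NIL with Tolerance: Tight Lower Bounds for Learning Interpolants of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NIL algorithm of Chen et al. learns polynomial Craig interpolants by retraining a support vector machine on counterexamples. Its variant NIL$_\delta$, which ignores errors smaller than $\delta$, terminates on bounded sets by a packing argument. The resulting bound is exponential in the number $n$ of variables, and we determine how far it can be improved. Fix the degree $m$ and the kernel $(1+\langle x,x'\rangle)^m$, let $n$ be large, and let $\delta$ lie between $2^{-n/(200m)}$ and a small constant. We construct runs with $\Omega(n^m\delta^{-2}\log(n/\delta))$ iterations on the two halves of the unit ball. Up to a factor depending only on $m$, no run on subsets of the unit ball is longer. If also $\delta\ge n^{-1/15}$, there are finite instances and initial samples for which the lower bound holds under every rule for choosing counterexamples. Two further examples show that admitting counterexamples below the tolerance can cost exponentially many iterations, and that the pointwise convergence theorem stated for decreasing tolerance fails in degree three.

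## 1 Introduction

Craig interpolants supply the intermediate assertions needed by many verification procedures, notably in model checking [11]. In nonlinear real arithmetic, one line of work obtains them by semidefinite programming [6, 8, 14]. Another, started by Sharma et al. [13], learns them as classifiers. The NIL algorithm of Chen et al. [5] belongs to the second line. It trains a support vector machine (SVM) with a polynomial kernel, checks the result, and adds counterexamples to the sample. Each check calls quantifier elimination, so the number of iterations matters.

The two sets to be separated often touch. For this case Chen et al. introduced NIL$_\delta$, which accepts only counterexamples at distance at least $\delta$ from the current hyperplane in feature space. They proved that it terminates on bounded sets [5, Thm. 3]. For features in a $d$-dimensional ball of radius $R$, their argument allows $2(1+2R/\delta)^d$ iterations. Packing in the input space instead still gives an exponential bound. They also stated that repeatedly halving $\delta$ gives convergence at every interior point [5, Thm. 4].

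The usual analyses of maximum-margin learning do not settle the cost of NIL$_\delta$. The mistake bounds of Li and Long [10] and Ho-Nguyen et al. [9] need a positive margin and become infinite as it vanishes. The classical perceptron lower bound, and the bounds of Zhang et al. [15] for cutting-plane SVM training, use at least one dimension per iteration. Charles et al. [4] used spherical codes to force exponentially many rounds of adversarial training, but their learner may return any consistent classifier. Blum et al. [2] reach tolerance $\delta$ for homogeneous halfspaces in $O(\delta^{-2}\log d)$ expected updates, using a randomized perceptron in place of an SVM.

In this paper we show that the worst-case number of iterations of NIL$_\delta$ on the unit ball of $\mathbb R^n$ is
$$\Theta\big(n^m\,\delta^{-2}\log(n/\delta)\big)$$
for each fixed degree $m$, large $n$, and $2^{-n/(200m)}\le\delta\le\delta_m$, where $\delta_m>0$ is a constant. The main contribution is the lower bound. It reuses a few coordinates many times, and it reaches the full feature dimension although each counterexample has only $n$ degrees of freedom. For $\delta\ge n^{-1/15}$, a second construction, with a suitable initial sample, leaves the verifier no choice of counterexample. A short upper bound shows that every factor is sharp, including the logarithm.

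**Example 1.** Let
$$\phi_n:\ \|x\|^2\le1\wedge x_n>0,\qquad \psi_n:\ \|x\|^2\le1\wedge x_n<0 .$$
The inequality $x_n>0$ is an interpolant. Nevertheless, in the range above this pair is a worst case for NIL$_\delta$, up to a factor depending on $m$.

We also show that the tolerance is essential to the polynomial bound, and we refute [5, Thm. 4] and give an almost-everywhere replacement.

Sect. 2 fixes notation and recalls the algorithms. Sect. 3 describes the constructions, Sect. 4 states the theorems, and Sect. 5 concludes. The proofs are in Appx. A.

## 2 Preliminaries

Let $\phi,\psi$ be mutually contradictory formulas with common variables $x\in\mathbb R^n$. We write $[\![\phi]\!]$ and $[\![\psi]\!]$ for their sets of models, projected to $x$. Points of $[\![\phi]\!]$ have label $y=1$, and points of $[\![\psi]\!]$ have label $y=-1$. An *interpolant* is a formula in $x$ that holds on $[\![\phi]\!]$ and fails on $[\![\psi]\!]$. Vector norms are Euclidean, and linear forms are identified with their coefficient vectors.

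We use the following standard fact.

**Fact 1.** If $K\ge2$, $\mu>0$ and $M\ge4\mu^{-2}\ln K$, then $\mathbb R^M$ contains $K$ unit vectors whose pairwise inner products have absolute value at most $\mu$.

Indeed, by Hoeffding's inequality a pair of normalized random sign vectors fails with probability at most $2e^{-M\mu^2/2}\le2/K^2$, and there are fewer than $K^2/2$ pairs.

### 2.1 Support Vector Machines

We use the kernel $(1+\langle x,x'\rangle)^m=\sum_\alpha c_\alpha x^\alpha x'^\alpha$ throughout. Its feature map, without the constant coordinate, is
$$\Phi(x)=(\sqrt{c_\alpha}\,x^\alpha)_{1\le|\alpha|\le m}\in\mathbb R^d,\qquad d=\tbinom{n+m}{m}-1 .$$
For $p(x)=\langle w,\Phi(x)\rangle+w_0$, put $\|p\|=\|w\|$. A product of $m$ distinct variables has $c_\alpha=m!$.

Given finite nonempty sets $X^+,X^-$ of positive and negative points, the SVM minimizes $\|p\|$ subject to $yp(x)\ge1$ on these points. The solution is unique if it exists. We rescale it to $\|p\|=1$ and call it the *candidate*.

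**Fact 2 ([1]).** Let $\langle u,\Phi(x)\rangle+w_0$ be the candidate, and let $r$ be the minimum of $yp(x)$ over the sample. The convex hulls of $\Phi(X^+)$ and $\Phi(X^-)$ are at distance $2r$. They contain points $q^+$ and $q^-$, respectively, with $q^+-q^-=2ru$ and $\langle u,q^\pm\rangle+w_0=\pm r$.

### 2.2 NIL and Its Variants

The *depth* of a labelled point is $-yp(x)$, where $p$ is the candidate. It measures how far the point lies on the wrong side of the hyperplane in feature space.

NIL$_\delta$ starts from a finite initial sample and repeats the following.

1. Compute the candidate, and abort if there is none.
2. If no model of $\phi$ or $\psi$ has depth at least $\delta$, return the candidate.
3. For each label that has such models, add one or more of them to the sample.

An execution of line 3 is a *refinement*. A *run* is determined by the initial sample and the choices in line 3. The treatment of depth exactly $\delta$ affects none of our results. As in the theorems of [5], arithmetic is exact and coefficients are not rounded.

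Plain NIL accepts every misclassified model as a counterexample. The algorithm NIL$^*_{\delta,B}$ works in phases and keeps its sample between them. Phase $i$ runs the loop with tolerance $\delta_i=2^{1-i}\delta$, using only counterexamples whose features have absolute value at most $2^{i-1}B$. The phases continue until an exact interpolant is found.

## 3 Constructing Long Runs

### 3.1 From Linear Forms to Polynomials

We first work in a simpler model. Consider a Euclidean space with coordinates $a_1,\dots,a_{K+1}$, $b_1,\dots,b_K$, and some further *work coordinates*. A linear form is *local* if, for some $k$, it involves only $a_k,a_{k+1},b_k$ and work coordinates.

**Definition 1 (Trace).** A *trace* is a sequence $f_1,\dots,f_N$ of nonzero local forms such that the sets
$$C_j=\{w:\ a_1\ge1,\ f_i(w)\ge0\text{ for all }i<j\},\qquad 1\le j\le N,$$
are nonempty. Let $w_j$ be the point of least norm in $C_j$, and let $u_j=w_j/\|w_j\|$. The *depth of step $j$* is $-f_j(u_j)/\|f_j\|$.

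Put $c_m=\sqrt{m!}\,(5m)^{-m/2}\le1$. The first lemma reproduces a trace with about $n^m$ coordinates using only $n$ variables.

**Lemma 1 (Embedding).** Let $\nu\ge1$ be an integer with $n\ge4m\nu+1$ and $K<\nu^m$. Take a trace with at most $\nu$ work coordinates and all $\|f_j\|\le1$. For every $\zeta>0$, there are an initial sample of size $O(n^m)$ for $\phi_n,\psi_n$, and points $x_j^+\in[\![\phi_n]\!]$, $x_j^-\in[\![\psi_n]\!]$, with the following property for all $j,l\le N$. Under the candidate trained on the initial sample and the points $x_i^\pm$ with $i<j$, both $x_l^+$ and $x_l^-$ have depth within $\zeta$ of $-c_mf_l(u_j)$.

### 3.2 Splitting Steps

Call step $j$ *quadratic* if $U=-f_j(w_j)>0$ and, for some $E>0$,
$$\min\{\|w\|^2:\ w\in C_j,\ f_j(w)\ge-sU\}=\|w_j\|^2+(1-s)^2E\qquad(0\le s\le1).$$
Its *gain* $E$ is the resulting increase in squared norm. Its *inefficiency* is $J=\|f_j\|^2E/U^2$. The depth of the step is therefore
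$$\sqrt{E/J}\,\big/\,\|w_j\|. \tag{1}$$

To split a step, we insert $f_j+\rho t$ before $f_j$, where $t$ is a new coordinate and $\rho>0$. Once $f_j\ge0$ is imposed, the inserted constraint is redundant on $t\ge0$. The same coordinate $t$ can therefore serve every step.

**Lemma 2 (Splitting).** Let $\theta_1,\dots,\theta_q>0$ sum to $1$, and put $T_i=\theta_i+\dots+\theta_q$. In a trace of quadratic steps, any set of steps can be split simultaneously, using $q-1$ new work coordinates in total. A split step with parameters $E,J$ becomes $q$ quadratic steps. The $i$-th of them has gain $\theta_iE$ and inefficiency at most $1+\theta_iJ/T_i^2$. The other steps keep their points $w_j$ and their parameters.

Repeated splitting gives the following, without losing a constant factor at each repetition.

**Lemma 3 (Long traces).** For all integers $K,H\ge1$, there is a trace with at most $100H$ work coordinates and at least $\frac12KH\,100^H$ steps, each of depth at least $10^{-H}/2800$.

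### 3.3 Forcing the Order

The second construction has $K$ blocks, placed in nearly orthogonal subspaces of the work space. Each block ends by making $a_k$ negligible compared with $a_{k+1}$, which frees the work space for the next block.

**Lemma 4 (Forced traces).** Let $0<\eta\le1/10$, and let $K\ge2$ and $L\ge3$ be integers. There is a trace with $K(L+7)$ steps and $O(\eta^{-6}L^4e^{\eta^2L}\log K)$ work coordinates such that all $\|f_j\|\le1$ and
$$f_j(u_j)<-\eta/42\quad\text{for all }j,\qquad f_l(u_j)>-\eta/42\quad\text{for all }l>j .$$

## 4 Lower Bounds, Tightness and Convergence

In the first two theorems $m\ge1$ is fixed. The constant $\delta_m>0$, the threshold for $n$ and the implied constants depend only on $m$.

**Theorem 1 (Lower Bound).** For large $n$ and $2^{-n/(200m)}\le\delta\le\delta_m$, the algorithm NIL$_\delta(\phi_n,\psi_n,m)$ has a run with $\Omega(n^m\delta^{-2}\log(n/\delta))$ refinements.

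One might hope to avoid such runs by taking the deepest counterexample, or many counterexamples at once. In the following range, neither improves the worst case.

**Theorem 2 (Lower Bound for Every Verifier).** For large $n$ and $n^{-1/15}\le\delta\le\delta_m$, there are formulas defining finite subsets of $[\![\phi_n]\!]$ and $[\![\psi_n]\!]$, and an initial sample of size $O(n^m)$, from which NIL$_\delta$ has exactly one run. This run has $\Omega(n^m\delta^{-2}\log(n/\delta))$ refinements.

The matching upper bound combines two familiar arguments: the contraction step in von Neumann's algorithm [7], and the determinant bound on the eluder dimension of linear functions [12].

**Theorem 3 (Tightness).** Suppose that the features of all models lie in a ball of radius $R\ge\delta$, and put $D=d+1$. Every run of NIL$_\delta$ has at most $34D(R/\delta)^2\ln(12DR/\delta)$ refinements.

On the unit ball we may take $R=2^{m/2}$, and $D=\Theta(n^m)$ for fixed $m$. Hence Theorems 1 and 2 are tight in their ranges.

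The packing argument needs only one deep counterexample per refinement. Theorem 3 needs all added points to be deep, and this difference is essential. The next example uses a spherical code, as in [4], and steers the SVM with shallow counterexamples.

**Theorem 4 (Shallow Counterexamples).** Let $m=1$ and let $n$ be large. On $\phi_n$ and $\psi:\ x=0$, plain NIL has a run in which each of the first $\lfloor e^{(n-1)/64}\rfloor-1$ refinements adds two counterexamples, one of depth greater than $1/5$.

Finally, [5, Thm. 4] asserts that, if an interpolant exists, the candidates of NIL$^*_{\delta,B}$ are eventually correct at each interior point of $[\![\phi]\!]$ or $[\![\psi]\!]$. Its proof compares a ball in input space with a tolerance in feature space. For $m\ge2$, however, the image of $\Phi$ has empty interior, and the assertion can fail.

**Theorem 5 (Convergence).**

(i) Let $n=2$, $m=3$, $\phi:\ x_2>0$ and $\psi:\ x_2\le0$. For all $\delta,B>0$, there is an infinite run of NIL$^*_{\delta,B}$ in which every candidate misclassifies the interior point $(-1,1)$.

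(ii) For any input and any run of NIL$^*_{\delta,B}$ with infinitely many phases, let $p_i$ be the last candidate of phase $i$. Lebesgue-almost every point of $[\![\phi]\!]\cup[\![\psi]\!]$ is classified correctly by all but finitely many $p_i$.

## 5 Conclusions

For fixed degree, many variables and $2^{-n/(200m)}\le\delta\le\delta_m$, the termination bound for NIL$_\delta$ on the unit ball can be improved to order $n^m\delta^{-2}\log(n/\delta)$ and no further. For $\delta\ge n^{-1/15}$, a better worst-case bound cannot come from the verifier alone.

The lower bounds are asymptotic, have unoptimized constants, and use specially chosen initial samples. We have not treated smaller tolerances, random initial samples, or the rounding used in the implementation of NIL.

## A Proofs of Lemmas and Theorems

### Proof of Lemma 1

**Monomials.** Among $x_1,\dots,x_{n-1}$, choose four disjoint groups of $m\nu$ variables. They serve the $a_k$ with odd $k$, the $a_k$ with even $k$, the $b_k$, and the work coordinates.

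Assign to each coordinate $e$ its own monomial $P_e$, a product of $m$ distinct variables from its group. Each group has at least $\nu^m$ such products. For the work coordinates, choose products sharing the same $m-1$ variables. Put $p_w=\sum_ew_eP_e$, so that $\|p_w\|=\|w\|/\sqrt{m!}$.

**Points.** Let $h=(5m)^{-1/2}$. For a local form $f$ with $\|f\|\le1$, define $\xi(f)\in\mathbb R^{n-1}$ as follows. For $e=a_k,a_{k+1},b_k$, and for each work coordinate $e$, set the variables of $P_e$ to $h,\dots,h,hf_e$. In the work group, the shared variables receive the value $h$. Set all other variables to zero. Then
$$\|\xi(f)\|^2\le4mh^2=\tfrac45,\qquad p_w(\xi(f))=h^mf(w).$$
Similarly, let $\xi_0(s)$ set the variables of $P_{a_1}$ to $h,\dots,h,hs$ and all others to zero. Then $p_w(\xi_0(s))=h^msw_{a_1}$.

Let $V\subset\mathbb R^{n-1}$ consist of the common zeros of the $P_e$ with norm at most $1/2$. A polynomial of degree at most $m$ that vanishes on $V$ has the form $p_w$. To see this, take an unassigned monomial of degree at most $m$. Its variables cannot include all variables of any $P_e$. Thus $V$ contains a neighbourhood of zero in the corresponding coordinate subspace, and the coefficient of that monomial must vanish.

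By linear algebra, vanishing on some subset $Z\subset V$ of at most $d+1$ points already implies the same conclusion.

For small $\varepsilon>0$, take the initial sample
$$(z,\pm\varepsilon)\quad(z\in Z),\qquad(\xi_0(\pm\varepsilon^2),\pm\varepsilon^3),$$
and put $x_j^\pm=(\xi(\pm f_j),\pm\varepsilon)$. Upper signs give positive points and lower signs give negative points. All lie in the required half-balls.

**The limit.** Fix $j$. Let $p_\varepsilon$ minimize $\|p\|$ subject to $yp\ge h^m\varepsilon^2$ on the initial sample and on the $x_i^\pm$ with $i<j$. It is a positive multiple of the candidate.

The polynomial $p_{w_j}+h^m\varepsilon x_n$ is feasible, so $\limsup_{\varepsilon\to0}\|p_\varepsilon\|\le\|p_{w_j}\|$. The constant terms are bounded too, because $p_\varepsilon$ changes sign in the unit ball.

Let $p$ be any limit point as $\varepsilon\to0$. The pairs $(z,\pm\varepsilon)$ give $p(z,0)=0$ on $Z$. Hence $p(\cdot,0)=p_w$ for some $w$. The remaining initial pair gives
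$$\frac{p_\varepsilon(\xi_0(\varepsilon^2),\varepsilon^3)-p_\varepsilon(\xi_0(-\varepsilon^2),-\varepsilon^3)}{2\varepsilon^2}\ge h^m,$$
and the left side tends to $h^mw_{a_1}$ along the subsequence. The points $x_i^+$ give $f_i(w)\ge0$ for $i<j$. Thus $w\in C_j$.

Every monomial of $p-p_w$ involves $x_n$, so
$$\|p_w\|^2+\|p-p_w\|^2=\|p\|^2\le\|p_{w_j}\|^2 .$$
Since $w_j$ is the unique point of least norm in $C_j$, we get $w=w_j$ and $p=p_{w_j}$. Therefore $p_\varepsilon\to p_{w_j}$, and the depth of $x_l^\pm$ tends to $-c_mf_l(u_j)$. There are finitely many pairs $j,l$, so one small $\varepsilon$ works for all of them. ∎

### Proof of Lemma 2

We first split each chosen step into two parts, with shares $\theta$ and $1-\theta$, using one new coordinate $t$. Scale $f_j$ so that $U=1$. Then $\|f_j\|^2=J/E$. Before $f_j$, insert
$$g_j=f_j+\rho t,\qquad\rho=\sqrt{\frac{1-\theta}{\theta E}} .$$

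In the minimizations for step $j$, we may omit the earlier inserted constraints. The minimizers obtained without them have $w\in C_j$ and $t\ge0$, and so satisfy them. In particular, unsplit steps are unchanged, and the point before $g_j$ is $(w_j,0)$.

Under $g_j\ge-s$, put $\sigma=s+\rho t$. The least increase of the squared norm over $\|w_j\|^2$ is
$$\min_{s\le\sigma\le1}\Big(E(1-\sigma)^2+\frac{(\sigma-s)^2}{\rho^2}\Big)=\theta E(1-s)^2 .$$
So the first part is quadratic, with gain $\theta E$ and inefficiency $(J/E+\rho^2)\theta E=\theta J+1-\theta$. At $s=0$ the minimizer has $\sigma=1-\theta$. Its constraint $g_j\ge0$ is tight because $t>0$, so $f_j=-(1-\theta)$ there.

Under $g_j\ge0$ and $f_j\ge-s(1-\theta)$, put $\sigma=\max(0,-f_j(w))$. The least increase over $\|w_j\|^2$ is now
$$\min_{0\le\sigma\le s(1-\theta)}\Big(E(1-\sigma)^2+\frac{\sigma^2}{\rho^2}\Big)=\theta E+(1-\theta)E(1-s)^2 .$$
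So the second part is quadratic, with gain $(1-\theta)E$ and inefficiency $J/(1-\theta)$.

For $q$ parts, split the remainder repeatedly, using one new coordinate each time. Before part $i$ is split off, the remainder has parameters $T_iE$ and $J/T_i$. Taking $\theta=\theta_i/T_i$ gives the stated bound. The last part has inefficiency $J/T_q=\theta_qJ/T_q^2$. All forms remain local. ∎

### Proof of Lemma 3

**Initial steps.** Let $A=2^{H/2}$, and start with $f_k=a_{k+1}-Aa_k$ for $1\le k\le K$. The point $w_k$ has $a_l=A^{l-1}$ for $l\le k$, and its other coordinates are zero. Each step is quadratic, with
$$E=A^{2k},\qquad J=1+2^H,\qquad\|w_k\|^2\le2^{1-H}E .$$

Split every step into $H$ parts, with $\theta_i=2^{i-1-H}$ for $i<H$ and remaining share $\theta_H>1/2$. Call the resulting $KH$ steps *roots*. Since all $T_i>1/2$, each root has inefficiency at most $9\cdot2^H$.

The squared norm after part $i$ is at most $(2^{1-H}+2^{i-H})E\le4\theta_iE$. Thus, throughout a root, the squared norm is at most four times the gain of that root.

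**A tree of possible splits.** For one root, consider the tree of height $H$ obtained by repeatedly splitting into $100$ equal shares. By (1), a node at level $l$ with inefficiency $J$ has depth at least $10^{-l}/(2\sqrt J)$.

Its children have inefficiencies at most $1+100J/k^2$, for $k=1,\dots,100$. Since $\sum_{k\le100}1/k<6$, the mean of their square roots is at most $1+0.6\sqrt J$. The mean of $\sqrt J$ at level $l$ is therefore at most
$$M_l=2.5+3\cdot2^{H/2}\,0.6^l .$$

Call a node at level $l$ *bad* if $\sqrt J>1400\cdot10^{H-l}$. The root is not bad, and every node that is not bad has depth at least $10^{-H}/2800$. By Markov's inequality, the fractions of bad nodes on the levels sum to at most
$$\sum_{l=0}^H\frac{M_l\,10^{l-H}}{1400}\le\frac{25/9+3.6\,(0.6\sqrt2)^H}{1400}<\frac1{200}.$$

**The splits we perform.** Starting at the root, split a node of level less than $H$ exactly when none of its children is bad. No bad step is ever created.

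A node at level $H$ is missed only if its path from the root meets a group of $100$ siblings containing a bad node. This affects at most a fraction $100/200$ of that level. Each root therefore yields at least $100^H/2$ steps.

By Lemma 2, all splits on one level, over all roots, share $99$ coordinates. The total is at most $H-1+99H$. ∎

### Proof of Lemma 4

**One block.** Put $\tau=\sqrt{1+\eta^2}$, $A=\tau^L$ and $S=\sum_{i=0}^L\tau^{2i}$. Then
$$3A^2\le S\le A^2(1+\eta^2)/\eta^2 .$$
On coordinates $b,v_0,\dots,v_{L+5}$, define $\ell_i=v_i-\tau v_{i-1}$ for $1\le i\le L$, followed by the seven forms in the table below. Let $\bar w_j$ be the point of least norm satisfying $v_0\ge1$ and $\ell_i\ge0$ for $i<j$.

For $j\le L+1$, the point $\bar w_j$ has $v_i=\tau^i$ for $i<j$, and its other coordinates are zero. For $j\ge L+1$, it has $v_i=\tau^i$ for $i\le L$, and the remaining coordinates are as follows.

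| $j$ | $\ell_j$ | $(b;v_{L+1},\dots,v_{L+5})/A$ at $\bar w_j$ | $-\ell_j(\bar w_j)/A$ |
|---|---|---|---|
| $L+1$ | $v_{L+1}-v_L+b$ | $(0;0,0,0,0,0)$ | $1$ |
| $L+2$ | $-b$ | $(\frac12;\frac12,0,0,0,0)$ | $\frac12$ |
| $L+3$ | $v_{L+2}-v_{L+1}$ | $(0;1,0,0,0,0)$ | $1$ |
| $L+4$ | $v_{L+3}-v_{L+2}-b$ | $(0;1,1,0,0,0)$ | $1$ |
| $L+5$ | $v_{L+4}-v_{L+3}-b$ | $(0;1,1,1,0,0)$ | $1$ |
| $L+6$ | $v_{L+5}-v_{L+4}-b$ | $(0;1,1,1,1,0)$ | $1$ |
| $L+7$ | $b$ | $(-\frac18;\frac98,\frac98,1,\frac78,\frac34)$ | $\frac18$ |

To verify the rows with $j\ge L+2$, write $b=A\beta$ and $(e_1,\dots,e_5)=(-1,-1,0,1,2)$. The constraints force $v_i\ge\tau^i$ for $i\le L$, and $v_{L+i}\ge A(1+e_i\beta)$ for $1\le i\le q$, where $q=\max(1,j-L-2)$. These bounds can be attained together, and they are positive near the tabulated $\beta$. There the least squared norm for given $\beta$ is
$$S+A^2\Big(\beta^2+\sum_{i\le q}(1+e_i\beta)^2\Big).$$
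For $j=L+2$, its minimum is at $\beta=1/2$. Afterwards $\beta\le0$ is required. The minimum is then at $0$ for $q\le4$, since $\sum_{i\le q}e_i<0$, and at $-1/8$ for $q=5$. By convexity, these local minima are global.

Put $\bar u_j=\bar w_j/\|\bar w_j\|$ and $d_j=-\ell_j(\bar u_j)$. We claim that
$$d_j\ge\eta/9,\qquad-\ell_j(\bar u_i)\le\tfrac34d_j\quad(i<j). \tag{2}$$

For $j\le L$, the violation is $\tau^j$ and $\|\bar w_j\|\le\tau^j/\eta$. For $j>L$, the violation is at least $A/8$ and $\|\bar w_j\|^2\le S+5A^2\le1.06A^2/\eta^2$. This proves the first inequality.

For $i<j$, the value $\ell_j(\bar w_i)$ is negative only when $i=L+2$ and $L+3\le j\le L+6$. It then equals $-A/2$, whereas $\ell_j(\bar w_j)=-A$. Moreover, $\|\bar w_j\|^2\le S+4A^2\le2\|\bar w_{L+2}\|^2$. Hence $-\ell_j(\bar u_i)\le d_j/\sqrt2$, which proves (2).

We also need the vector $g$ with $b=0$ and $v_i=i\tau^i$ for all $i$. It has $v_0=0$ and satisfies $\ell_j(g)\ge1$ for $j\notin\{L+2,L+7\}$. Its norm is at most $G=(L+5)^{3/2}\tau^{L+5}$.

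**Joining the blocks.** Put
$$\alpha=10^{-7}\eta^2/G,\qquad\mu=10^{-4}\eta\alpha,\qquad M=\lceil4\mu^{-2}\ln K\rceil ,$$
and take $\sigma_1,\dots,\sigma_K\in\mathbb R^M$ from Fact 1. The work space consists of one coordinate $\omega$ and $L+5$ copies of $\mathbb R^M$. Its dimension is $O(\eta^{-6}L^4e^{\eta^2L}\log K)$.

Define an isometric embedding $\iota_k$ of the block. It sends $v_0$ to $a_k$ and $b$ to $b_k$. For $i\ge1$, it places $v_i\sigma_k$ in the $i$-th copy of $\mathbb R^M$. Let $\pi_k$ be its transpose. Then $\pi_k\iota_k$ is the identity, and $\|\pi_l\iota_k\|\le\mu$ for $l\ne k$.

In lexicographic order of $(k,j)$, take the local forms
$$F_{k,j}=\ell_j\circ\pi_k+\begin{cases}0&j=L+2,\\ \alpha(\mu a_{k+1}-a_k)&j=L+7,\\ \alpha\omega&\text{otherwise.}\end{cases}$$
Each has norm at most $2$. The trace consists of $f_{k,j}=s_jF_{k,j}$, where $s_j=\eta/(36d_j)\le1/4$.

**Locating the minimizers.** Let $w$ be the minimizer before step $(k,j)$, with $a_1\ge1$ replaced by $a_1\ge\mu^{k-1}$. This replacement only rescales it. Put $W=\|\bar w_j\|\ge1$.

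For an upper bound on $\|w\|$, start from $\iota_k\bar w_j$. Set $a_l=\mu^{k-l}$ for $l<k$, and set $\omega=4\mu W/\alpha$. The earlier constraints of block $k$ hold at this point.

In a block $l<k$, constraints $L+2$ and $L+7$ hold with equality. The image of our point under $\pi_l$ has norm at most $2\mu W$, and $\|\ell_i\|\le2$. Hence the term $\alpha\omega=4\mu W$ makes the other constraints of that block hold. The point is feasible, so $w$ exists and
$$\|w\|^2\le W^2+\frac{\mu^2}{1-\mu^2}+\frac{16\mu^2W^2}{\alpha^2}\le W^2\Big(1+\frac{18\mu^2}{\alpha^2}\Big). \tag{3}$$

Conversely, constraints $L+2$ and $L+7$ of block $l$ imply $\mu a_{l+1}\ge a_l$. Thus $a_k\ge1$ at $w$. By (3), we also have $|\omega|\le2W$ at $w$.

It follows that $\pi_kw+2\alpha Wg$ is feasible for the problem defining $\bar w_j$. Every feasible point of that problem has inner product at least $W^2$ with $\bar w_j$. Therefore
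$$\langle w,\iota_k\bar w_j\rangle\ge W^2(1-2\alpha G).$$
Together with (3), this gives, for $u=w/\|w\|$,
$$\|u-\iota_k\bar u_j\|^2\le4\alpha G+18\mu^2/\alpha^2<(\eta/1000)^2 .$$

Consequently $f_{k,i}(u)$ differs from $s_i\ell_i(\bar u_j)$ by at most
$$\tfrac14(2\alpha+2\mu+\eta/500)<\eta/1000 .$$
The same bound holds for $|f_{l,i}(u)|$ when $l>k$.

The current form thus has value at most $-\eta/36+\eta/1000<-\eta/42$. By (2), every later form has value at least $-\eta/48-\eta/1000>-\eta/42$. ∎

### Proof of Theorems 1 and 2

Put $\nu=\lfloor(n-1)/(4m)\rfloor$, $K=\nu^m-1=\Theta(n^m)$ and $\delta_m=10^{-5}c_m$.

**Case $\delta\ge n^{-1/15}$.** Apply Lemma 4 with
$$\eta=42\delta/c_m,\qquad L=\lceil\eta^{-2}(\ln n)/20\rceil .$$
The number of work coordinates is $O(\eta^{-14}n^{1/20}\log^5n)=O(n^{59/60}\log^5n)$, which is at most $\nu$ for large $n$.

Apply Lemma 1 with $\zeta$ small enough to preserve the strict inequalities of Lemma 4. Let $\phi$ and $\psi$ define the finite sets of all positive and all negative points obtained, including the initial sample.

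By induction on $j$, the only points of depth at least $\delta$ in iteration $j$ are $x_j^+$ and $x_j^-$. Indeed, later points have smaller depth, and sampled points have negative depth. Both $x_j^+$ and $x_j^-$ must be added, so the run is unique. It has $K(L+7)=\Omega(n^m\delta^{-2}\log n)$ refinements.

Here $\log(n/\delta)=O(\log n)$, which proves Theorem 2. The same refinements begin a run on $\phi_n,\psi_n$, which proves Theorem 1 in this case.

**Case $\delta<n^{-1/15}$.** Let $H$ be the largest integer with $c_m10^{-H}/2800>\delta$. Then $H\ge1$, $H=\Theta(\log(1/\delta))$ and $100^H=\Theta(\delta^{-2})$. Since $\delta\ge2^{-n/(200m)}$, for large $n$ we have
$$100H\le100\log_{10}(1/\delta)\le0.151\,n/m\le\nu .$$

Scale the forms from Lemma 3 to norm one, and apply Lemma 1 with small $\zeta$. Both $x_j^\pm$ have depth greater than $\delta$ in iteration $j$, so they may be added. This gives $\Omega(n^m\delta^{-2}\log(1/\delta))$ refinements. Finally, $\log(n/\delta)\le16\log(1/\delta)$ in this case. ∎

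### Proof of Theorem 3

Translate and scale the feature space so that the ball is the unit ball and $\delta\le1$. Represent a labelled point with feature vector $q$ by $z=y(q,1)\in\mathbb R^D$. Represent the $t$-th candidate by $h_t=(u_t,w_{0,t})$, and let $r_t\in(0,1]$ be its margin as in Fact 2. Its hyperplane meets the unit ball, so $\|z\|,\|h_t\|\le\sqrt2$.

**The margin contracts.** Suppose refinement $t$ adds a positive point with feature vector $q$; the negative case is symmetric. For $v=q-q^+$, we have $\|v\|\le2$ and $\langle u_t,v\rangle\le-\delta$. The point $q^++\frac12r_t\delta v$ lies in the new positive hull. By Fact 2,
$$4r_{t+1}^2\le\|2r_tu_t+\tfrac12r_t\delta v\|^2\le4r_t^2(1-\delta^2/4).$$
Put $\varepsilon=\delta^2/(11D)$ and $L=\lceil8\delta^{-2}\ln(12D/\varepsilon)\rceil$. For $s=t+L$, we obtain $r_s\le\varepsilon r_t/(12D)$.

**One counterexample stays near all later hyperplanes.** By Fact 2 and Carathéodory's theorem, $r_s(u_s,0)$ is a convex combination of at most $D+1$ vectors $z$ from the sample in iteration $s$. Let $\Lambda$ be the total weight of those added in refinements $t,\dots,s-1$. Taking the inner product with $h_t$ gives
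$$r_s\ge(1-\Lambda)r_t-2\Lambda\ge r_t-3\Lambda .$$
Hence $\Lambda\ge r_t/6$, and one of these added vectors $z$ has weight at least $r_t/(12D)$.

For $j\ge s$, every vector in the combination has positive inner product with $h_j$, and the weighted sum is at most $r_s$. Thus $0<\langle h_j,z\rangle\le\varepsilon$.

**This cannot happen $2D$ times.** Suppose there are more than $2DL$ refinements. Consecutive groups of $L$ refinements give vectors $z_1,\dots,z_{2D}$ as above. Let $g_k$ be the candidate refuted by $z_k$. Then $|\langle g_k,z_k\rangle|\ge\delta$, and $|\langle g_k,z_l\rangle|\le\varepsilon$ for $l<k$.

Set $V_k=2D\varepsilon^2\,\mathrm{Id}+\sum_{l<k}z_lz_l^{\mathsf T}$, so that $g_k^{\mathsf T}V_kg_k\le6D\varepsilon^2$. By Cauchy–Schwarz,
$$\frac{\det V_{k+1}}{\det V_k}=1+z_k^{\mathsf T}V_k^{-1}z_k\ge\frac{\delta^2}{6D\varepsilon^2}.$$
All eigenvalues of $V_{2D+1}$ are at most $6D$. Multiplying these inequalities gives
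$$\Big(\frac{\delta^2}{6D\varepsilon^2}\Big)^{2D}\le\Big(\frac3{\varepsilon^2}\Big)^D .$$
This means $\delta^4\le108D^2\varepsilon^2=\frac{108}{121}\delta^4$, a contradiction. Finally, $2DL\le34D\delta^{-2}\ln(12D/\delta)$. ∎

### Proof of Theorem 4

Fact 1 gives $N=\lfloor e^{(n-1)/64}\rfloor$ unit vectors $\sigma_j\in\mathbb R^{n-1}$ with $|\langle\sigma_i,\sigma_j\rangle|\le1/4$ for $i\ne j$. Put
$$u_j=(\sigma_j,1)/\sqrt2,\qquad z_j=(-2\sigma_j,1)/3,\qquad s_j=10^{-j}u_j .$$
The points $z_j$ and $s_j$ satisfy $\phi_n$. We have $\langle u_j,z_j\rangle<-1/5$. For $i\ne j$, we have $\langle u_j,z_i\rangle>1/10$ and $\langle u_j,u_i\rangle\ge3/8$.

Start with $X^-=\{0\}$ and $X^+=\{s_1\}$. Suppose that $X^+=\{s_1,\dots,s_j,z_1,\dots,z_{j-1}\}$ for some $j<N$. Every point of $X^+$ has inner product at least $10^{-j}$ with $u_j$, so $s_j$ is the point of its hull nearest to zero.

The candidate is therefore $\langle u_j,x\rangle-10^{-j}/2$. It misclassifies $s_{j+1}$, and it gives $z_j$ depth greater than $1/5$. Add these two points and continue. ∎

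### Proof of Theorem 5

**(i)** We keep $X^-=\{(1,0)\}$, and use only positive points $(1,e)$ with $0<e\le1$. Let $\varepsilon$ be the least such $e$ in the sample, and put $\Delta=(2+\varepsilon^2)^3-8$. The candidate for the two points $(1,0)$ and $(1,\varepsilon)$ is
$$p_\varepsilon(x)=\frac{(1+x_1+\varepsilon x_2)^3-(1+x_1)^3-\Delta/2}{\sqrt\Delta}.$$
It is increasing in $x_2$, so it is also the candidate for the whole sample.

This polynomial is negative on $[\![\psi]\!]$, so there are no negative counterexamples. Every point of $[\![\phi]\!]$ has depth less than $r_\varepsilon=\sqrt\Delta/2$. The depth of $(1,e)$ tends to $r_\varepsilon$ as $e\to0$, and $r_\varepsilon\to0$ as $\varepsilon\to0$.

All features of our sample points have absolute value less than $3$. Choose the initial $\varepsilon$ so small that $r_\varepsilon\le\delta_i$ in the finitely many phases with $2^{i-1}B<3$.

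If $r_\varepsilon\le\delta_i$, phase $i$ has no counterexample and ends. Otherwise add $(1,e)$, with $e<\varepsilon$ so small that its depth exceeds $\delta_i$ and $r_e\le\delta_i$. The phase then ends.

Every candidate in this run satisfies
$$\sqrt\Delta\;p_\varepsilon(-1,1)=\varepsilon^3-\Delta/2\le\varepsilon^3-6\varepsilon^2<0 .$$
So no candidate is an interpolant, the run is infinite, and $(-1,1)$ is always misclassified.

**(ii)** We use the inequality of Brudnyi and Ganzburg [3]. If $Q\subset\mathbb R^n$ is a convex body, $S\subset Q$ has positive measure, and $\deg p\le m$, then
$$\sup_Q|p|\le\Big(\frac{4n\operatorname{vol}Q}{\operatorname{vol}S}\Big)^m\sup_S|p| .$$

Fix a cube $Q$. For large $i$, the bounding box contains $\Phi(Q)$. Every model in $Q$ misclassified by $p_i$ then lies in $S_i=\{x\in Q:|p_i(x)|\le\delta_i\}$.

Since $\|p_i\|=1$ and the space of polynomials of degree at most $m$ has finite dimension, $\sup_Q|p_i|$ is bounded below by a positive constant. The inequality gives $\operatorname{vol}S_i=O(2^{-i/m})$, which is summable. By the Borel–Cantelli lemma, almost every point of $Q$ lies in only finitely many $S_i$. Countably many cubes cover $\mathbb R^n$, which completes the proof. ∎
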